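# On the Limit Points of Generic Bayesian Beliefs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a Bayesian observe i.i.d. outcomes whose law λ belongs to a dominated family on a complete, separable metric space. Freedman (1965) and Feldman (1990) proved that, when all densities are allowed, the posterior generically returns infinitely often to the vicinity of every point mass. We ask which other beliefs recur when λ has infinite support. If λ has at most two atoms, then for a residual set of priors *every probability measure on the parameter space* is almost surely a limit point of the posteriors. If λ has three or more atoms, no prior has this property. Among beliefs whose hypotheses charge all the atoms, the generic limit points are then exactly those for which the log-probabilities of the atoms lie in a plane.

We also treat arbitrary models that are continuous in total variation. At each parameter value, either every full-support prior is consistent, or the consistent priors form a meager set. In a convex model the first alternative holds if and only if Schwartz's Kullback–Leibler and testing conditions hold for every full-support prior.

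JEL Classification Numbers: C11, C14, D83.

## 1. INTRODUCTION

The large-sample theory of Bayesian learning has a positive and a negative branch. On the positive side, Doob (1949) showed that a prior is consistent at almost every parameter value drawn from it. Schwartz (1965) gave sufficient conditions for consistency at a specified value, which have since been refined in many ways (see Ghosal and van der Vaart (2017) and Kleijn (2021)). On the negative side are the inconsistent priors of Freedman (1963), Diaconis and Freedman (1986), Barron, Schervish and Wasserman (1999), and Linero (2026). Bariletto and Walker (2025) examine what such examples require, and Owhadi and Scovel (2016) show that limiting inferences are not robust to perturbations of the prior.

The work closest to ours concerns how common inconsistency is. Let Λ be the set of all laws on a countably infinite set. Freedman (1965) proved that, for a residual set of pairs consisting of a true law and a prior, the posterior nearly concentrates on each open subset of Λ infinitely often. Feldman (1990, Theorem 3.10) extended this to the set of all densities on a complete, separable metric space. Stinchcombe (2002) studies such inconsistency with prevalence in place of category.

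The Freedman–Feldman theorem leaves two questions open. First, it identifies only the point masses as limit points. Beliefs that stay spread over several hypotheses matter too, since these are the beliefs under which an agent hedges or experiments. Second, its proof needs a dense supply of hypotheses that the data refute outright, and many models contain no such hypotheses.

Section 3 addresses the first question. For a continuous true law, the posterior sequence of a generic prior is dense in the whole space of beliefs. In Freedman's discrete setting this is false for every prior: all mixtures of three hypotheses recur generically, but some mixtures of four never do. The dividing line is between two and three atoms of the true law, because centered random walks recur in the plane and not in three dimensions.

Section 4 addresses the second question. In any model that is continuous in total variation, a single inconsistent prior of full support forces the generic prior to be inconsistent. For convex models we obtain a converse to Schwartz's theorem. Section 5 gives applications. For example, in the normal location mixture model the generic prior is consistent exactly when the true law has finite variance.

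## 2. NOTATION AND MATHEMATICAL PRELIMINARIES

### 2.1. *Notation and Definitions*

For a Polish space $X$, let $P(X)$ be the Polish space of Borel probability measures with the topology of weak convergence, written $\Rightarrow$. A set is *residual* if it contains a countable intersection of open dense sets, and *meager* if its complement is residual. The finitely supported measures on any dense subset of $X$ are dense in $P(X)$. For these facts, and for the bounded Lipschitz metric, see Dudley (1989).

The outcome space $Z$ is Polish and $\nu$ is a σ-finite Borel measure on it. Passing to an equivalent measure, we take $\nu$ to be a probability. The set $\Lambda=\{\theta\in P(Z):\theta\ll\nu\}$ is Polish under the $L^1$ distance $d_1$ between densities. Fix a finite, jointly measurable density $h(\theta,z)$ (Strasser (1985, Lemma 4.6)).

A *model* is a nonempty set $\Theta\subset\Lambda$ with a Polish topology at least as fine as that of $d_1$. Elements of $P(\Theta)$ are called *priors* or *beliefs*. The true law is $\lambda\in\Theta$. Under $P_\lambda$ the outcomes $Z_1,Z_2,\dots$ are i.i.d. with law $\lambda$, and "a.s." refers to $P_\lambda$. Put
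$$L_n(\theta)=\prod_{l\le n}h(\theta,Z_l),\qquad L_n(\mu)=\int L_n(\theta)\,\mu(d\theta),\qquad \mu_n(d\theta)=\frac{L_n(\theta)\,\mu(d\theta)}{L_n(\mu)}.$$
The posterior $\mu_n$ is defined when $0<L_n(\mu)<\infty$. An event such as $\{\mu_n\in O\}$ is understood to include this requirement. The random closed set of limit points of $(\mu_n)$ is $\mathscr L(\mu)$. The prior is *consistent at* $\lambda$ if $\mu_n\Rightarrow\delta_\lambda$ a.s.

A hypothesis $\theta$ is *refutable* if $\lambda\{z:h(\theta,z)=0\}>0$. In that case $L_n(\theta)=0$ for all large $n$, a.s.

Write $K(\theta)=\int\log[h(\lambda,\cdot)/h(\theta,\cdot)]\,d\lambda\in[0,\infty]$ for the Kullback–Leibler divergence. It is positive for $\theta\ne\lambda$, and by the strong law
$$n^{-1}\log[L_n(\theta)/L_n(\lambda)]\to-K(\theta)\quad\text{a.s.}\tag{2.1}$$

### 2.2. *A Review of Four Classical Theorems*

*Hewitt–Savage* (see Kallenberg (2002, Chapter 3)). An event that is invariant under finite permutations of an i.i.d. sequence has probability zero or one. This applies to $\{\mu_n\in O$ infinitely often$\}$.

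*Chung–Fuchs* (1951; see Kallenberg (2002, Chapter 9)). Let $S_n$ be a random walk in $\mathbf R^d$. If $d\le2$ and the steps are bounded with mean zero, then $\liminf|S_n|=0$ a.s. If the step distribution is not carried by a linear subspace of dimension at most two, then $|S_n|\to\infty$ a.s.

*Doob* (1949). Every prior $\mu$ is consistent at $\mu$-almost every parameter value, and hence at each of its own atoms.

*Schwartz* (1965; see Ghosal and van der Vaart (2017, Chapter 6)). The prior $\mu$ is consistent at $\lambda$ if $\mu\{K<\varepsilon\}>0$ for all $\varepsilon>0$ and the following condition holds.[1]

**(T)** For every neighborhood $U$ of $\lambda$ there are $n$ and a measurable $\varphi:Z^n\to[0,1]$ with $\int\varphi\,d\lambda^n<\inf_{\theta\in\Theta\setminus U}\int\varphi\,d\theta^n$.

### 2.3. *Category and Infinitely Many Visits*

LEMMA 2.1. *The full-support priors are residual in $P(\Theta)$. For each of them all posteriors are defined a.s.*

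*Proof.* For each nonempty $G$ in a countable base of $\Theta$, the set $\{\mu:\mu(G)>0\}$ is open and dense. This gives the first claim.

The function $L_n(\mu)$ has $\nu^n$-integral one, so it is finite a.s. The set $\{L_n(\mu)=0\}$ is $\theta^n$-null for $\mu$-almost every $\theta$. If $\mu$ has full support these $\theta$ are dense, and by continuity the set is $\lambda^n$-null. ■

The next statement is a variant of Proposition 3.5 of Feldman (1990).

PROPOSITION 2.2. *For open $O\subset P(\Theta)$ and any set $J$ of positive integers, the map $(\lambda,\mu)\mapsto P_\lambda(\mu_n\in O\text{ for some }n\in J)$ is lower semicontinuous on $\Theta\times P(\Theta)$.*

*Proof.* See the Appendix. ■

LEMMA 2.3. *Fix $\lambda$, an open set $O\subset P(\Theta)$ and $r>0$. Suppose that for every $N$ the set*
$$\{\mu:P_\lambda(\mu_n\in O\text{ for some }n\ge N)>r\}$$
*is dense. Then for a residual set of priors, $\mu_n\in O$ infinitely often a.s.*

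*Proof.* These sets are open by Proposition 2.2. On their intersection, infinitely many visits occur with probability at least $r$. By Hewitt–Savage that probability is one. ■

## 3. GENERIC LIMIT POINTS OF POSTERIORS IN THE MODEL OF ALL DENSITIES

### 3.1. *Assumptions and Results*

In this section, as in Feldman (1990), $\nu$ has infinite support and the model is $(\Lambda,d_1)$. Feldman's theorem states that a residual set of pairs $(\lambda,\mu)$ satisfy
$$\limsup_{n}\int\mu_n(G)\,dP_\lambda=1\quad\text{for every nonempty open }G\subset\Lambda.\tag{3.1}$$

Let $A=\{a\in Z:\lambda\{a\}>0\}$ be the set of atoms of $\lambda$, and put
$$\Lambda_A=\{\theta\in\Lambda:\theta\{a\}>0\text{ for all }a\in A\},\qquad \ell(\theta)=(\log\theta\{a\})_{a\in A}\in\mathbf R^A\quad(\theta\in\Lambda_A).$$
The set $\Lambda_A$ is a dense $G_\delta$, and the beliefs with $\rho(\Lambda_A)=1$ are residual.

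The *rank* of a belief $\rho$ is the dimension of the affine hull of $\ell(\Lambda_A\cap\operatorname{supp}\rho)$, taken to be zero if this set or $A$ is empty. Define
$$\mathscr E=\{\rho\in P(\Lambda):\rho(\Lambda_A)=1,\ \operatorname{rank}\rho\le2\}.$$
Results are numbered in the order in which they are proved.

THEOREM 3.5. *Let $\lambda\in\Lambda$ be any law with infinite support. There is a residual set $R_\lambda$ of full-support priors such that the following hold.*

*(i) For $\mu\in R_\lambda$, (3.1) holds and $\mathscr L(\mu)$ contains the closure of $\mathscr E$ a.s.*

*(ii) For every prior $\mu$, a.s. $\mathscr L(\mu)$ contains no belief of rank three or more. Thus for $\mu\in R_\lambda$,*
$$\mathscr L(\mu)\cap\{\rho:\rho(\Lambda_A)=1\}=\mathscr E\quad\text{a.s.}$$

*(iii) If $\lambda$ has at most two atoms and $\mu\in R_\lambda$, then $\mathscr L(\mu)=P(\Lambda)$ a.s.*

*(iv) If $\lambda$ has at least three atoms, then for every prior $\mathscr L(\mu)$ is a.s. nowhere dense and omits a belief carried by four points. For $\mu\in R_\lambda$ it a.s. contains every belief carried by at most three points.*

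COROLLARY 3.6. *If $\nu$ has at most two atoms, the pairs $(\lambda,\mu)$ that satisfy both (3.1) and $\mathscr L(\mu)=P(\Lambda)$ a.s. are residual in $\Lambda\times P(\Lambda)$. Otherwise (3.1) still holds on a residual set, but the pairs with $\mathscr L(\mu)=P(\Lambda)$ a.s. are meager.*

The assumption of infinite support is necessary (Proposition 5.1). The assertion (3.1) follows from Freedman's original argument and is included so that the corollary contains Feldman's theorem. The new assertions are those about beliefs other than point masses.

### 3.2. *Proof of the Theorem and Corollary*

Fix $\lambda$ with infinite support. It has infinitely many atoms or a nonzero nonatomic part. Hence there are disjoint Borel sets $E_1,E_2,\dots$ with $\lambda(E_m)>0$, and necessarily $\theta(E_m)\to0$ for every $\theta$.

LEMMA 3.1. *The finitely supported priors carried by refutable hypotheses are dense in $P(\Lambda)$.*

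*Proof.* For large $m$ the law $\theta(\cdot\mid Z\setminus E_m)$ is defined and refutable, and it converges to $\theta$. ■

Freedman adds one irrefutable hypothesis to such a prior and waits for the others to be eliminated. Adding several will not in general produce a prescribed mixture, because their log-likelihood ratios drift and fluctuate.

We instead replace each target hypothesis by a sequence of nearby densities that vanish on small random sets, which we call holes. The $j$-th density receives prior weight proportional to $j^{-\alpha}$. If each survives the data with probability $p$, the surviving weight is of order $p^\alpha$. We choose the holes so that this factor cancels the contribution of the nonatomic observations to the likelihood ratios.[2]

LEMMA 3.2. *Let $\varepsilon\in(0,1)$ and $\alpha\ge2$. There are $r,p_0\in(0,1)$ such that, if $0<p\le p_0$ and $I_1,I_2,\dots$ are independent Bernoulli$(p)$ variables, then*
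$$\Pr\Big(e^{-\varepsilon}\le\sum_{j\ge1}(jp)^{-\alpha}I_j\le e^{\varepsilon}\Big)\ge r.$$

*Proof.* Put $x=e^{\varepsilon/\alpha}$ and $M=4/\varepsilon>x$. Consider the event that exactly one $j\le M/p$ has $I_j=1$, and that this $j$ lies in $[1/p,x/p]$. Its probability tends to $(x-1)e^{-M}$ as $p\to0$. On this event the terms with $j\le M/p$ have sum in $[e^{-\varepsilon},1]$.

The remaining terms are independent of that event. Their sum has mean at most $p^{-1}\sum_{j>M/p}j^{-2}$, which tends to $\varepsilon/4$. For small $p$ it is therefore at most $\varepsilon$ with probability at least $1/2$. Take $r=(x-1)e^{-M}/4$. ■

PROPOSITION 3.3. *If an open set $O\subset P(\Lambda)$ meets $\mathscr E$, then for a residual set of priors $\mu_n\in O$ infinitely often a.s.*

*Proof.* A member of $\mathscr E$ is a limit of finitely supported measures carried by the intersection of its support with $\Lambda_A$. So $O$ contains some $\sum_{i=1}^kw_i\delta_{\theta_i}\in\mathscr E$ with all $w_i>0$. Since its rank is at most two, there are $b_i\in\mathbf R^2$ and $T:A\to\mathbf R^2$ with
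$$\theta_i\{a\}=\theta_1\{a\}\,e^{b_i\cdot T(a)}\qquad(a\in A).$$
Choose $\varepsilon\in(0,1)$ so small that $O$ contains every probability measure
$$\sum_iw_i'\rho_i\quad\text{with}\quad e^{-4\varepsilon}\le w_i'/w_i\le e^{4\varepsilon},\quad \rho_i\in P(\Lambda),\quad\rho_i\{\theta:d_1(\theta,\theta_i)\le8\varepsilon\}=1.\tag{3.2}$$
This is possible because such a measure is within $8\varepsilon+e^{4\varepsilon}-1$ of $\sum w_i\delta_{\theta_i}$ in the bounded Lipschitz metric.

*Step 1: Subprobability measures near the $\theta_i$.* Let $Q=\{h(\lambda,\cdot)=0\}$. Off $Q$, each $\theta_i$ has a density $\phi_i$ with respect to $\lambda$. Partition $Z\setminus Q$ into Borel sets $A_0,B,D$ such that
$$A_0\subset A\text{ is finite},\qquad A\setminus A_0\subset B,\qquad\lambda(B)>0,\qquad\theta_i(B)<\varepsilon\text{ for all }i.$$
If $A$ is infinite, take $A_0$ large and $B=A\setminus A_0$. If $A$ is finite, take $A_0=A$ and let $B$ be a small piece of the nonatomic part. In both cases $\lambda$ is nonatomic on $D$.

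Let $\tau=-\lambda(B)^{-1}\sum_{a\in A_0}\lambda\{a\}T(a)$. Define $X:Z\to\mathbf R^2$ to be $T$ on $A_0$, $\tau$ on $B$, and $0$ elsewhere. Then $S_n=\sum_{l\le n}X(Z_l)$ is a planar random walk with bounded steps of mean zero.

Choose simple functions $\psi_i$ on $D$ with $0\le\psi_i\le(1-\varepsilon)\phi_i$ and $\int_D[(1-\varepsilon)\phi_i-\psi_i]\,d\lambda<\varepsilon$. Choose $c\in(0,\varepsilon]$ with $ce^{b_i\cdot\tau}\le\varepsilon$ for all $i$. Define measures
$$\sigma_i=\begin{cases}(1-\varepsilon)\theta_i&\text{on }A_0\cup Q,\\ ce^{b_i\cdot\tau}\lambda&\text{on }B,\\ (\psi_i+c)\lambda&\text{on }D.\end{cases}$$
Then
$$\sigma_i(Z)\le1,\qquad(\theta_i-\sigma_i)^+(Z)\le3\varepsilon.\tag{3.3}$$

Define $s_i=0$ off $D$, and define $s_i$ on $D$ by $(1-s_i)^\alpha(\psi_i+c)=c/2$. Here $\alpha\ge2$ is fixed so large that $s_i\le\varepsilon$ for all $i$. Note that $s_i\ge1-2^{-1/\alpha}>0$ on $D$.

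Let $g_i$ be the $\lambda$-density of $\sigma_i$ off $Q$. By construction,
$$g_i(z)\,(1-s_i(z))^\alpha=\kappa(z)\,e^{b_i\cdot X(z)},\tag{3.4}$$
where $\kappa>0$ does not depend on $i$. Explicitly, $\kappa$ is $(1-\varepsilon)\phi_1$ on $A_0$, $c$ on $B$, and $c/2$ on $D$.

*Step 2: An auxiliary experiment.* Let $U_{ijl}$, for $i\le k$ and $j,l\ge1$, be independent uniform variables on $[0,1)$, independent of the data. Let $I_{ijn}$ be the indicator that $U_{ijl}\ge s_i(Z_l)$ for all $l\le n$. Given the data, and for fixed $n$, these indicators are independent Bernoulli variables with parameters
$$p_{in}=\prod_{l\le n}(1-s_i(Z_l)).$$
Set
$$u_{in}=e^{b_i\cdot S_n}\sum_{j\ge1}(jp_{in})^{-\alpha}I_{ijn},\qquad F_n=\{0<\max_iu_{in}\le e^{4\varepsilon}\min_iu_{in}\}.$$
Take $r,p_0$ from Lemma 3.2 and put $r_0=r^k$. We claim that
$$\Pr\Big(\bigcup_{n\ge N}F_n\Big)\ge r_0\quad\text{for every }N.\tag{3.5}$$

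By Chung–Fuchs, a.s. $\max_i|b_i\cdot S_n|\le\varepsilon$ for infinitely many $n$. If $\lambda(D)=0$, each sum over $j$ equals $\sum j^{-\alpha}$, and $F_n$ occurs at all those times. If $\lambda(D)>0$, then $p_{in}\to0$ a.s. Condition on the data, and take the first $n\ge N$ with $\max_i|b_i\cdot S_n|\le\varepsilon$ and $\max_ip_{in}\le p_0$. The $k$ sums are conditionally independent, so Lemma 3.2 gives $F_n$ conditional probability at least $r^k$. This proves (3.5).

*Step 3: Realizing the experiment by a prior.* Let $\gamma$ be a prior as in Lemma 3.1, let $t\in(0,1)$, and let $N$ be given. The constant $r_0$ depends on none of these. Make the following choices in order.

(a) Increase $N$ so that $P_\lambda(L_N(\gamma)>0)<r_0/8$.

(b) Choose $N'$ so that $\Pr(\bigcup_{n=N}^{N'}F_n)>7r_0/8$.

(c) Choose $E$ among the sets $E_m$ so that $N'\lambda(E)<r_0/8$.

(d) Partition $D$, up to a null set, into finitely many cells $C$ with $0<\lambda(C)<r_0/(8N'^2)$, on each of which all the $\psi_i$ are constant.

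On each cell choose a Borel map $y_C:C\to[0,1)$ that is uniformly distributed under $\lambda(\cdot\mid C)$. Let $\xi=(\xi_{ijC})$ be independent uniform variables, independent of the data. Define the holes
$$H_{ij}=\bigcup_C\{z\in C:\ (y_C(z)+\xi_{ijC})\bmod1<s_i(z)\}.$$
Since $s_i\le\varepsilon$ and $g_i$ are constant on cells, $\sigma_i(H_{ij})\le\varepsilon$ for every value of $\xi$.

Let $\theta_{ij}\in\Lambda$ be the restriction of $\sigma_i$ to $Z\setminus H_{ij}$, plus the multiple of $\lambda(\cdot\mid E)$ that brings the total mass to one. By (3.3),
$$d_1(\theta_{ij},\theta_i)=2(\theta_i-\theta_{ij})^+(Z)\le8\varepsilon.$$
Put
$$\mu^\xi=(1-t)\gamma+t\Big(\sum_jj^{-\alpha}\Big)^{-1}\sum_{i,j}w_i\,j^{-\alpha}\,\delta_{\theta_{ij}}.$$

Let $I'_{ijn}$ indicate that none of $Z_1,\dots,Z_n$ lies in $H_{ij}$. Define $u'_{in}$ and $F'_n$ as in Step 2, with $I'$ in place of $I$. Given data for which no cell contains two of $Z_1,\dots,Z_{N'}$, the arrays $(I'_{ijn})_{n\le N'}$ and $(I_{ijn})_{n\le N'}$ have the same law. By (d), the remaining data have probability less than $r_0/8$.

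Together with (a)–(c), this shows that the following three events hold simultaneously with probability greater than $r_0/2$:

- $L_N(\gamma)=0$;
- none of $Z_1,\dots,Z_{N'}$ lies in $E$;
- $F'_n$ occurs for some $n\in[N,N']$.

By Fubini's theorem we may fix $\xi$ so that their intersection has $P_\lambda$-probability greater than $r_0/2$.

On that intersection, for $N\le n\le N'$, we have $L_n(\gamma)=0$. Also, (3.4) gives a.s.
$$\sum_jj^{-\alpha}L_n(\theta_{ij})=L_n(\lambda)\prod_{l\le n}g_i(Z_l)\sum_jj^{-\alpha}I'_{ijn}=\Big[L_n(\lambda)\prod_{l\le n}\kappa(Z_l)\Big]u'_{in}.$$
The bracket is positive and does not depend on $i$. Hence, when $F_n'$ occurs, the posterior $\mu_n^\xi$ has the form (3.2), with $w_i'$ proportional to $w_iu'_{in}$. Therefore
$$P_\lambda(\mu^\xi_n\in O\text{ for some }n\ge N)>r_0/2.$$
The prior $\mu^\xi$ is within $2t$ of $\gamma$ in total variation norm. By Lemma 3.1 the priors satisfying this inequality are dense, and Lemma 2.3 applies. ■

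Nearby densities assign nearly equal mass to an atom, so the fluctuations of the counts at atoms cannot be cancelled in this way. The next result makes this precise for all priors.

PROPOSITION 3.4. *Every belief $\rho$ of rank at least three has an open neighborhood $O$ such that $\sum_nP_\lambda(\mu_n\in O)<\infty$ for every prior $\mu$.*

*Proof.* There are $\theta_0,\dots,\theta_3\in\Lambda_A\cap\operatorname{supp}\rho$ for which the three vectors $\ell(\theta_i)-\ell(\theta_0)$ are linearly independent. They remain independent when restricted to suitable coordinates $a_1,a_2,a_3\in A$. Write $m(\theta)=(\log\theta\{a_l\})_{l\le3}$, and let $H$ be the invertible matrix with rows $m(\theta_i)-m(\theta_0)$. Choose $\eta>0$ with $|Hv|_\infty\ge3\eta|v|_1$ for all $v\in\mathbf R^3$.

The sets $G_i=\{\theta:|m(\theta)-m(\theta_i)|_\infty<\eta\}$ are open and have positive $\rho$-measure. Choose $0<\delta<\min_i\rho(G_i)$ and let
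$$O=\{\rho':\rho'(G_i)>\delta,\ i=0,\dots,3\}.$$

Fix $\mu$. For $v\in\{0,1,\dots\}^3$ and $y=(y_1,\dots,y_q)\in Z^q$, put
$$f_i(v,y)=\int_{G_i}e^{v\cdot m(\theta)}\prod_{l\le q}h(\theta,y_l)\,\mu(d\theta).$$
Call $v$ *balanced for* $y$ if the four numbers $f_i(v,y)$ are positive and finite, with all ratios in $[\delta,1/\delta]$. If $v$ and $v'$ are both balanced for $y$, the definition of $G_i$ gives
$$\big|\log f_i(v',y)-\log f_i(v,y)-(v'-v)\cdot m(\theta_i)\big|\le\eta|v'-v|_1.$$
Comparing index $i$ with index $0$, we obtain
$$3\eta|v'-v|_1\le|H(v'-v)|_\infty\le2\eta|v'-v|_1+2\log(1/\delta).$$
So at most $C_1$ vectors are balanced for any $y$, where $C_1$ depends only on $\eta$ and $\delta$.

Let $V_n$ be the vector of counts of $a_1,a_2,a_3$ among the first $n$ outcomes. Let $Y_1,Y_2,\dots$ be the successive outcomes outside $\{a_1,a_2,a_3\}$. There are infinitely many of these because $\lambda$ has infinite support, and $(Y_q)$ is independent of $(V_n)$.

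We also have $P_\lambda(V_n=v)\le C_2n^{-3/2}$ for all $v$. Indeed, a four-cell multinomial probability is a product of four Poisson probabilities, each $O(n^{-1/2})$, divided by $e^{-n}n^n/n!$, which has exact order $n^{-1/2}$.

If $\mu_n\in O$, then $V_n$ is balanced for $(Y_1,\dots,Y_q)$, where $q=n-|V_n|_1$. Hence
$$\sum_nP_\lambda(\mu_n\in O)\le\sum_{q\ge0}\sum_vP_\lambda\big(v\text{ is balanced for }(Y_1,\dots,Y_q)\big)\,P_\lambda(V_{q+|v|_1}=v).$$
The right side is at most $C_1\big(1+C_2\sum_{q\ge1}q^{-3/2}\big)<\infty$. ■

*Proof of* THEOREM 3.5. (i) Apply Proposition 3.3 to every member of a countable base of $P(\Lambda)$ that meets $\mathscr E$. Intersect the resulting residual sets with the full-support priors. For a prior in the intersection, a.s. every neighborhood of every point in the closure of $\mathscr E$ is visited infinitely often.

For (3.1), let $G$ range over a countable base of nonempty open subsets of $\Lambda$. For $j\ge1$ put
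$$\mathscr G_{G,j}=\{(\lambda',\mu):P_{\lambda'}(\mu_n(G)>1-1/j)>1-1/j\text{ for some }n\ge j\}.$$
These sets are open by Proposition 2.2. Mixing a point of $G$ with a little of $\lambda$ gives an irrefutable $\theta\in G$. For $\gamma$ as in Lemma 3.1, the posterior of $(1-t)\gamma+t\delta_\theta$ is eventually $\delta_\theta$ a.s. So the section of $\mathscr G_{G,j}$ at $\lambda$ is dense. Intersecting also with all these sections gives $R_\lambda$.

(ii) Countably many of the neighborhoods in Proposition 3.4 cover all beliefs of rank at least three. By Borel–Cantelli, a.s. each of them is visited finitely often.

(iii) If $|A|\le2$, every belief has rank at most two, so $\mathscr E$ is dense.

(iv) Fix three atoms $a_1,a_2,a_3$. Let $\theta_0=\lambda$. For $i=1,2,3$, obtain $\theta_i$ from $\lambda$ by moving half the mass of $a_i$ to $Z\setminus\{a_1,a_2,a_3\}$, in proportion to $\lambda$. Every belief that charges these four laws has rank at least three, and such beliefs are dense. By (ii), the closed set $\mathscr L(\mu)$ a.s. misses all of them.

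Finally, a belief carried by at most three points of the dense set $\Lambda_A$ lies in $\mathscr E$. So (i) gives the last assertion. ■

*Proof of* COROLLARY 3.6. Fix infinitely many disjoint sets of positive $\nu$-measure. The laws that charge each of these sets and each atom of $\nu$ form a residual set $\Lambda^*$. They have infinite support and the same atoms as $\nu$.

The open sets $\mathscr G_{G,j}$ have dense sections at each $\lambda\in\Lambda^*$, so they are dense. This gives (3.1) on a residual set.

If $\nu$ has at most two atoms, Theorem 3.5(iii) shows in the same way that the open sets
$$\{(\lambda,\mu):P_\lambda(\mu_n\in O\text{ for some }n\ge N)>1/2\}$$
are dense, for every $N$ and every nonempty $O$ in a countable base. On their intersection $\mathscr L(\mu)=P(\Lambda)$ a.s., by Hewitt–Savage. If $\nu$ has three or more atoms, Theorem 3.5(iv) excludes this conclusion throughout $\Lambda^*\times P(\Lambda)$. ■

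## 4. GENERIC INCONSISTENCY IN ARBITRARY MODELS

### 4.1. *Assumptions and Results*

Now let $\Theta$ be any model in the sense of Section 2.1. It may have finite or infinite dimension, and it need not contain a refutable hypothesis.

THEOREM 4.3. *For every $\lambda\in\Theta$ exactly one of the following holds.*

*(A) Every full-support prior on $\Theta$ is consistent at $\lambda$.*

*(B) There is a neighborhood $U$ of $\lambda$ such that, for a residual set of priors, $\liminf_n\mu_n(U)=0$ a.s.*

In particular, if a prior is inconsistent at a point $\lambda$ of its support, then the generic prior on that support is inconsistent at $\lambda$.

To decide between (A) and (B), consider the following condition.

**(K)** For every $\varepsilon>0$, the set $\{\theta\in\Theta:K(\theta)<\varepsilon\}$ has nonempty interior in $\Theta$.

This says exactly that every full-support prior satisfies Schwartz's Kullback–Leibler condition, since a set with empty interior is missed by some countably supported prior of full support.

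THEOREM 4.4. *Let $\Theta$ be a convex $G_\delta$ subset of $(\Lambda,d_1)$, with the relative topology, and let $\lambda\in\Theta$. The following are equivalent.*

*(a) The priors consistent at $\lambda$ form a nonmeager set.*

*(b) Every full-support prior is consistent at $\lambda$.*

*(c) Conditions (K) and (T) hold.*

Convexity cannot simply be dropped. For the uniform laws on $[x,x+1]$, $x\in\mathbf R$, we have $K=\infty$ off the truth. Yet the posterior of $x$ is confined to $[\max_{l\le n}Z_l-1,\ \min_{l\le n}Z_l]$, so (b) holds.

### 4.2. *Proof of the Theorems*

For nonnegative random sequences, $x_n=O(y_n)$ means that a.s. there is $C<\infty$ with $x_n\le Cy_n$ for all large $n$. Likewise, $x_n=o(y_n)$ means that a.s., for each $\delta>0$, $x_n\le\delta y_n$ for all large $n$. Both sides are allowed to vanish.

The plan is as follows. If (B) fails, hypotheses far from $\lambda$ are dominated in the $O$ sense by finitely many hypotheses near $\lambda$ (Lemma 4.1). For a single far hypothesis, $O$ improves to $o$ (Lemma 4.2). Applying the first lemma at two scales extends this improvement to mixtures.

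LEMMA 4.1. *Suppose (B) fails, and let $U$ be a closed neighborhood of $\lambda$. There are nonempty open sets $G_1,\dots,G_k\subset U$ such that*
$$L_n(\pi)=O\Big(\sum_iL_n(\theta_i)\Big)$$
*for every choice of $\theta_i\in G_i$ and every $\pi\in P(\Theta)$ with $\pi(U)=0$.*

*Proof.* The sets $O_\varepsilon=\{\rho:\rho(U)<\varepsilon\}$ are open. Since (B) fails, there is $\varepsilon>0$ for which the conclusion of Lemma 2.3 fails for $O_\varepsilon$. Hence there are $N$ and a nonempty open set $W$ of priors on which $P_\lambda(\mu_n\in O_\varepsilon\text{ for some }n\ge N)\le1/2$. By Hewitt–Savage, each $\mu\in W$ satisfies
$$\varepsilon L_n(\mu)\le\int_UL_n(\theta)\,\mu(d\theta)\quad\text{for all large }n,\text{ a.s.}\tag{4.1}$$
(The inequality is trivial when $L_n(\mu)=0$.)

The set $W$ contains a finitely supported prior, with weights $w_i$ say. So there are $t>0$ and finitely many nonempty open sets $G_i$ such that
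$$(1-t)\sum_iw_i\delta_{\theta_i}+t\pi\in W\quad\text{for all }\theta_i\in G_i,\ \pi\in P(\Theta).$$
Replace each $G_i$ that is not contained in $U$ by $G_i\setminus U$. If $\pi(U)=0$, then (4.1) gives, eventually,
$$\varepsilon tL_n(\pi)\le\sum_{i:\,G_i\subset U}L_n(\theta_i).$$
Keep the sets contained in $U$. If there are none, use the interior of $U$. ■

LEMMA 4.2. *Let $\theta\ne\lambda$, and let $\theta'_1,\dots,\theta'_k$ satisfy $d_1(\theta'_j,\lambda)<d_1(\theta,\lambda)/3$. If $L_n(\theta)=O(\sum_jL_n(\theta_j'))$, then $L_n(\theta)=o(\sum_jL_n(\theta_j'))$.*

*Proof.* If $\theta$ is refutable there is nothing to prove. Otherwise discard the refutable $\theta_j'$. By hypothesis at least one remains, and we again write $k$ for their number. The vector
$$X(z)=\big(\log h(\theta,z)-\log h(\theta'_j,z)\big)_{j\le k}$$
is finite $\lambda$-a.e. With $S_n=\sum_{l\le n}X(Z_l)$ we have
$$L_n(\theta)\big/\max_jL_n(\theta'_j)=\exp\big(\min_jS_{n,j}\big).$$

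Apply Hewitt–Savage to a countable base of the compact space $[-\infty,\infty]^k$. It follows that the set of limit points of $(S_n)$ in that space is a.s. equal to a nonrandom compact set $C$. Then
$$c:=\max_{s\in C}\min_js_j=\limsup_n\min_jS_{n,j}\quad\text{a.s.}$$
The hypothesis says that $c<\infty$, and we must show that $c=-\infty$. Suppose instead that $c$ is finite and attained at $s\in C$. Let $I=\{j:s_j<\infty\}$, which is nonempty.

The sequence $S_{n+1}-X(Z_1)$ has the same law as $S_n$, so $C+X(Z_1)=C$ a.s. Thus the group $\Gamma=\{x\in\mathbf R^k:C+x=C\}$ contains $X(z)$ for $\lambda$-a.e. $z$.

Let $F\subset\mathbf R^I$ be the smallest linear subspace that contains the projection $X^I(z)$ for $\lambda$-a.e. $z$. Since $s\in C$, the projected walk returns infinitely often to a bounded set. By Chung–Fuchs, $\dim F\le2$. There are two cases.

Suppose $F$ contains a vector with all coordinates positive. By minimality of $F$, some elements of $\Gamma$ project to a basis of $F$, so the projection of $\Gamma$ contains a lattice spanning $F$. A lattice point near a large multiple of the positive vector yields $x\in\Gamma$ with $x_j>0$ for all $j\in I$. Then $s+x\in C$ and $\min_j(s_j+x_j)>c$, a contradiction.

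Suppose $F$ contains no such vector. By separation, zero is a convex combination of the coordinate functionals restricted to $F$. By Carathéodory's theorem, the combination can be taken over a set $J\subset I$ with $|J|\le3$. Hence $\max_{j\in J}X_j\ge0$, that is, $h(\theta,\cdot)\ge\min_{j\in J}h(\theta'_j,\cdot)$, $\lambda$-a.e. Consequently
$$d_1(\theta,\lambda)=2(\lambda-\theta)^+(Z)\le\sum_{j\in J}2(\lambda-\theta'_j)^+(Z)=\sum_{j\in J}d_1(\theta_j',\lambda)<d_1(\theta,\lambda),$$
again a contradiction. ■

*Proof of* THEOREM 4.3. By Lemma 2.1 and Baire's theorem, (A) and (B) cannot both hold. Suppose (B) fails, and let $\mu$ have full support. If $\lambda$ is isolated, it is an atom of $\mu$ and Doob's theorem applies. So assume that it is not isolated.

It suffices to show that $\mu_n(U)\to1$ a.s. for each closed neighborhood $U$ of $\lambda$. We may assume $\mu(U)<1$. Let $\pi=\mu(\cdot\mid\Theta\setminus U)$.

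Take $G_1,\dots,G_k$ from Lemma 4.1 and fix $\theta_i\in G_i\setminus\{\lambda\}$. Then $L_n(\pi)=O(\sum_iL_n(\theta_i))$. Apply Lemma 4.1 again, to
$$U'=\{\theta\in\Theta:d_1(\theta,\lambda)\le\tfrac14\min_id_1(\theta_i,\lambda)\},$$
obtaining open sets $G'_1,\dots,G'_m\subset U'$. For any $\theta'_j\in G'_j$ and each $i$, that lemma, used with $\delta_{\theta_i}$, gives $L_n(\theta_i)=O(\sum_jL_n(\theta'_j))$. Lemma 4.2 improves this to $o$. Therefore
$$L_n(\pi)=o\Big(\sum_jL_n(\theta_j')\Big)\quad\text{for each }(\theta'_1,\dots,\theta'_m)\in G_1'\times\dots\times G_m'.$$

Give this product the probability measure $\prod_j\mu(\cdot\mid G'_j)$, and fix $\delta>0$. By Fubini's theorem, for almost every data sequence, the measure of the set of $(\theta_j')$ with $L_n(\pi)\le\delta\sum_jL_n(\theta_j')$ tends to one. Once this measure exceeds $1/2$, integration over the set gives
$$L_n(\pi)\le2\delta\,L_n(\mu)\sum_j\mu(G_j')^{-1}.$$
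Since $\mu_n(\Theta\setminus U)\le L_n(\pi)/L_n(\mu)$ and $\delta$ is arbitrary, $\mu_n(U)\to1$ a.s. ■

*Proof of* THEOREM 4.4. Theorem 4.3 and Lemma 2.1 give the equivalence of (a) and (b). Schwartz's theorem shows that (c) implies (b). It remains to show that failure of (K) or (T) makes a residual set of priors inconsistent. In either case $\Theta\ne\{\lambda\}$, so by convexity $\lambda$ is not isolated.

Suppose $\{K<\varepsilon\}$ has empty interior. Take $\theta'\in\Theta\setminus\{\lambda\}$ and put $\theta=(1-s)\lambda+s\theta'$, with $s>0$ so small that $K(\theta)\le-\log(1-s)<\varepsilon$. The priors $(1-t)\gamma+t\delta_\theta$, with $t\in(0,1)$ and $\gamma$ finitely supported on $\{K\ge\varepsilon\}$, are dense. By (2.1) their posteriors converge to $\delta_\theta$ a.s. Apply Lemma 2.3 to $O=\{\rho:\rho(U)<1/2\}$, where $U$ is a closed neighborhood of $\lambda$ that omits $\theta$.

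Suppose instead that (T) fails for $U$. It then fails for every smaller neighborhood, so we may take $U$ closed. By the Hahn–Banach theorem, for every $n$ the law $\lambda^n$ lies in the $L^1$-closed convex hull of $\{\theta^n:\theta\in\Theta\setminus U\}$. (This is the duality for tests in Kraft (1955).)

Let $\gamma$ be finitely supported on $\Theta\setminus\{\lambda\}$, and let $t\in(0,1)$ and $N$ be given. By (2.1), choose $n\ge N$ with
$$P_\lambda\big(L_n(\gamma)<tL_n(\lambda)/2\big)>3/4.$$
Then choose $\pi$, finitely supported on $\Theta\setminus U$, with $\int|L_n(\pi)-L_n(\lambda)|\,d\nu^n<1/8$. By Markov's inequality,
$$P_\lambda\big(L_n(\pi)\ge L_n(\lambda)/2\big)>3/4.$$
So the prior $(1-t)\gamma+t\pi$ has $\mu_n(U)<1/2$ with probability greater than $1/2$. For each $N$ such priors are dense, and Lemma 2.3 completes the proof. ■

## 5. APPLICATIONS: THREE CONVEX MODELS

We first return to the model of Section 3 and identify the true laws that escape generic inconsistency.

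PROPOSITION 5.1. *For $\Theta=\Lambda$, (A) holds if and only if $\lambda$ has finite support.*

*Proof.* Theorem 3.5 covers infinite support. If $\lambda$ is carried by a finite set $A$, then $K$ is continuous at $\lambda$, so (K) holds. Also $d_1(\theta,\lambda)=2\sum_{a\in A}(\lambda\{a\}-\theta\{a\})^+$. By Chebyshev's inequality, the sample frequencies of the points of $A$ provide the tests in (T). ■

The next two models contain no refutable hypothesis.

PROPOSITION 5.2. *Let $\Theta=\{G*N(0,1):G\in P(\mathbf R)\}$, with the metric $d_1$. Then (A) holds at $\lambda$ if $\int z^2\,d\lambda<\infty$, and (B) holds otherwise.*

*Proof.* If $G_m*N(0,1)$ converges weakly, then $(G_m)$ is tight. Along any weakly convergent subsequence of $(G_m)$, the mixture densities converge pointwise to a mixture density, and hence in $L^1$. So the convex set $\Theta$ is closed, and its weak and $d_1$ topologies agree. Sample means of finitely many bounded continuous functions therefore give (T).

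For some $R$, all mixtures near $\lambda$ have $G([-R,R])\ge1/2$. Their Lebesgue densities $f$ then satisfy $|\log f(z)|\le C(1+z^2)$ with a common $C$. If $\lambda$ has a finite second moment, dominated convergence shows that $K$ is continuous at $\lambda$, so (K) holds.

The mixtures $\theta$ with compactly supported $G$ are dense, and they satisfy $\int e^{z^2/4}d\theta<\infty$. Jensen's inequality gives $\int g\,d\lambda\le K(\theta)+\log\int e^g\,d\theta$ for bounded $g$. Take $g=\min(z^2/4,m)$ and let $m\to\infty$. If the second moment of $\lambda$ is infinite, then $K=\infty$ on a dense set, so (K) fails. Theorems 4.3 and 4.4 now give both claims. ■

PROPOSITION 5.3. *Let $\Theta$ consist of the Lebesgue densities $f$ on $[0,1]$ with $1/2\le f\le3/2$, and let $\lambda$ be uniform. Then (K) holds, but so does (B).*

*Proof.* The model is closed and convex. We have $K(\theta)\le\int(1-f)^2/f\le d_1(\theta,\lambda)$, so (K) holds.

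Let $\theta_m$ have density $1+r_m/2$, where $r_m$ is the $m$-th Rademacher function. Then $d_1(\theta_m,\lambda)=1/2$. For fixed $n$, the densities of $\theta_m^n$ are uniformly bounded, and their integrals over rectangles converge to those of $\lambda^n$. Hence $\int\varphi\,d\theta_m^n\to\int\varphi\,d\lambda^n$ for every test $\varphi$, and (T) fails. ■

Barron, Schervish and Wasserman (1999) exhibit a particular prior that satisfies the Kullback–Leibler condition and is inconsistent in total variation. In the model of Proposition 5.3 this behavior is generic.

## 6. CONCLUDING REMARKS

Theorem 3.5 has a direct consequence for actions. Suppose a passive observer repeatedly chooses among finitely many actions, with payoffs that are bounded and continuous in $\theta$. If the true law is nonatomic and the prior is generic, then every action that is uniquely optimal under *some* belief is a.s. chosen infinitely often, because the beliefs that make it uniquely optimal form an open set. This includes hedging actions that are optimal under no point mass.

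Two questions remain open. When $\lambda$ has three or more atoms, Theorem 3.5 decides recurrence for the residual set of beliefs with $\rho(\Lambda_A)=1$ but gives only bounds for the others. We do not know whether the generic limit set is exactly the closure of $\mathscr E$. Also, our arguments use the permutation symmetry of i.i.d. data, so they do not cover general feedback from beliefs to outcomes.

## Appendix

*Proof of* PROPOSITION 2.2. A supremum of lower semicontinuous functions is lower semicontinuous, so we may take $J$ finite and nonempty. Let $\lambda^j\to\lambda$ and $\mu^j\Rightarrow\mu$. The inequality
$$\|L_n(\theta)-L_n(\theta')\|_{L^1(\nu^n)}\le n\,d_1(\theta,\theta')\tag{A.1}$$
shows that replacing $P_{\lambda^j}$ by $P_\lambda$ changes the probabilities in question by at most $(\max J)\,d_1(\lambda^j,\lambda)$. So we may take $\lambda^j=\lambda$. Pass to a subsequence along which the probabilities tend to their lower limit.

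By Skorokhod's representation theorem there are random elements $\vartheta_j\to\vartheta$ of $\Theta$ with laws $\mu^j$ and $\mu$. For bounded continuous $f$,
$$\Big\|\int fL_n\,d\mu^j-\int fL_n\,d\mu\Big\|_{L^1(\nu^n)}\le E\,\big\|f(\vartheta_j)L_n(\vartheta_j)-f(\vartheta)L_n(\vartheta)\big\|_{L^1(\nu^n)}.$$
The right side tends to zero by (A.1) and bounded convergence.

Let $f$ range over a countable family that determines weak convergence and contains the constant $1$. Along a further subsequence, the integrals converge $\nu^n$-a.e., and hence $P_\lambda$-a.s., for all these $f$ and all $n\in J$. Thus a.s., whenever $\mu_n$ is defined, $\mu^j_n$ is defined for large $j$ and $\mu_n^j\Rightarrow\mu_n$. If $\mu_n\in O$, then $\mu_n^j\in O$ for all large $j$. Fatou's lemma completes the proof. ■

## FOOTNOTES

[1] Schwartz's theorem is often stated with a uniformly consistent sequence of tests. Averaging $\varphi$ over disjoint blocks and applying Hoeffding's inequality turns (T) into such a sequence, with exponentially small errors.

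[2] Mixtures of densities that vanish on unions of small cells appear in the counterexample of Barron, Schervish and Wasserman (1999). The sum in Lemma 3.2 is a discrete form of the Poisson series for a positive stable law. Its use here was suggested by the low-temperature phase of the random energy model of Derrida (1981). The link between oscillating posteriors and random walks goes back to Berk (1966).
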